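\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{propA}{Proposition A}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\ODD}{\overline{\mathcal D}}
\newcommand{\TE}{\mathcal E}
\newcommand{\UE}{\underline{\mathcal E}}
\newcommand{\OX}{\overline X}
\newcommand{\om}{\overline m}
\newcommand{\VV}{\mathcal V}
\newcommand{\FF}{\mathcal F}
\tcbset{sharp corners=all,colback=white!95!black,boxrule=0.5pt}

\title{Constrained Consensus-Based Optimization:\\
a Direct Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
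\maketitle

\begin{abstract}
Consensus-based optimization (CBO) is a derivative-free particle method for
nonconvex minimization. Beddrich, Chenchene, Fornasier, Huang and Wohlmuth
established global convergence with rates for its projected version on convex
domains, by way of reflected stochastic differential equations and their
mean-field limit. We give a short and self-contained proof that works on the
iterates themselves. Its core is a product supermartingale, which shows that a
fixed fraction of the particles stays near the minimizer with probability
exponentially close to one. The resulting estimate is stronger than the
original: the time discretization error disappears, and the term of order $1/N$
becomes exponentially small in the number $N$ of particles. No regularity of the
boundary and no Lipschitz condition on the objective are needed.
\end{abstract}

\tableofcontents

\section{Introduction}

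We consider the computation of a global minimizer
\[
x^*\in\arg\min_{x\in\ODD}\TE(x),\qquad \UE:=\TE(x^*),
\]
where $\DD\subset\R^d$ is a nonempty open convex set, bounded or not, and $\TE$
is continuous but possibly neither convex nor smooth. The point $x^*$ may lie on
$\partial\DD$. Consensus-based optimization \cite{PTTM,CCTT,CJLZ} moves $N$
randomly perturbed particles towards the \emph{consensus point}
\[
X_\alpha(\rho):=\frac{\int x\,e^{-\alpha\TE(x)}\rho(dx)}
{\int e^{-\alpha\TE(x)}\rho(dx)}
\]
of their empirical measure $\rho$.

The standard route to global convergence is due to Fornasier, Klock and Riedl
\cite{FKR,FKRaniso}. One approximates the algorithm by a system of stochastic
differential equations (SDEs), approximates this system by its mean-field limit,
and studies the limit for large times. On $\R^d$, Bonandin, Riedl and Veneruso
\cite{BRV} merge the two approximations into one mean-square estimate and then
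invoke the mean-field theorem. Analyses of the discrete particle system itself
have required further hypotheses. Those of \cite{HJK,HHK} use a noise common to
all particles and well-prepared initial data. Closest to our approach are
Bellavia and Malaspina \cite{BM} and Bellavia, Fornasier, Malaspina and Roith
\cite{BFMR}, who apply the Laplace principle to finitely many particles. They
\emph{assume} that particles are present near $x^*$ along the iteration, a
hypothesis that \cite{BFMR} verifies for a simplified dynamics. For a modified
algorithm, a bound without time discretization error appears in \cite{FHKM}.

For constrained problems, the following projected scheme goes back to Bae et al.\
\cite{Bae}. Its global convergence is the main result of Beddrich, Chenchene,
Fornasier, Huang and Wohlmuth \cite{BCFHW}, who carry out the standard route with
reflected SDEs; see also \cite{HST} for these equations.

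\begin{tcolorbox}[title=Algorithm: projected CBO]
Fix $\lambda,\sigma,\alpha>0$ and a time step $h=\Delta t>0$. Draw
$X_0^1,\dots,X_0^N$ independently from a probability measure $\rho_0$ on $\ODD$.
With $\rho_k^N:=\frac1N\sum_i\delta_{X_k^i}$ and $m_k:=X_\alpha(\rho_k^N)$, set
\begin{equation}\label{scheme}
X_{k+1}^i=\Pi\Big(X_k^i-\lambda h\,(X_k^i-m_k)
+\sigma\sqrt h\,D(X_k^i-m_k)\,\xi_k^i\Big).
\end{equation}
Here $\Pi$ is the Euclidean projection onto $\ODD$, $D(y)=\operatorname{diag}(y)$,
and the $\xi_k^i$ are standard Gaussian vectors, independent of each other and of
the initial data.
\end{tcolorbox}

Throughout, we suppose that $\gamma:=2\lambda-\sigma^2>0$, we fix an accuracy
$\varepsilon>0$ and a number $\tau\in(0,1)$, and we write
$\VV_0:=\int|x-x^*|^2\rho_0(dx)$. The setting of \cite{BCFHW} is as follows; all
constants in it are positive and $x,y$ range over $\ODD$.

\begin{tcolorbox}[title=Assumptions of Beddrich et al.]
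\begin{itemize}
\item[(A1)] Every point of $\partial\DD$ is within a fixed distance of a ball of
fixed radius contained in $\DD$.
\item[(A2)] $|\TE(x)-\TE(y)|\le L_\TE(1+|x|+|y|)|x-y|$, and
$c_\ell|x|^2-C_\ell\le\TE(x)-\UE\le c_u|x|^2+C_u$.
\item[(A3)] $\eta|x-x^*|\le(\TE(x)-\UE)^\nu$ in a ball $B_{R_0}(x^*)$, and
$\TE(x)-\UE>\TE_\infty$ outside it.
\item[(A4)] $\rho_0$ has a finite $16$th moment, $\VV_0>2\varepsilon$, and
$\rho_0(\DD\cap B_r(x^*))>0$ for a ball $B_r(x^*)$ in which $\TE-\UE\le c_4$,
where
\[
c_4:=\tfrac12\min\Big\{\big(\tfrac12\eta c_5\sqrt\varepsilon\big)^{1/\nu},
\TE_\infty\Big\},\qquad
c_5:=\min\Big\{\frac{\tau\gamma}{4(\lambda+\sigma^2)},
\sqrt{\frac{\tau\gamma}{2\sigma^2}}\Big\}.
\]
\end{itemize}
\end{tcolorbox}

The mass condition in (A4) is imposed in the detailed version of the theorem in
\cite{BCFHW}, where a mollifier vanishing outside $\DD\cap B_r(x^*)$ is required
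to have positive integral. Some such condition is necessary, since a swarm
started at a single point never moves.

\begin{thm}[{\cite[Theorem 1.1]{BCFHW}}]\label{thm:source}
Assume (A1)--(A4) and fix
$T_*\ge T_\varepsilon:=\frac{\log(\VV_0/\varepsilon)}{(1-\tau)\gamma}$. For all
sufficiently large $\alpha$, all $N$, and all $h=T_*/K<1$ with $K\in\mathbb N$,
\begin{equation}\label{source}
\EE\Big|\frac1N\sum_{i=1}^NX_K^i-x^*\Big|^2
\le 3C_{\mathrm{NA}}\,h\log(1/h)+\frac{3C_{\mathrm{MFA}}}N+3\varepsilon ,
\end{equation}
where $C_{\mathrm{MFA}}$ is independent of $h$ and $N$, and $C_{\mathrm{NA}}$ is
independent of $h$ but may depend on $N$.
\end{thm}

We deduce this from a stronger statement. Put
\begin{equation}\label{delta}
\delta:=\frac{\tau\gamma}{8\lambda}\sqrt\varepsilon,\qquad
h_0:=\frac{\tau\gamma}{4\lambda^2}.
\end{equation}

\begin{tcolorbox}[title=Assumptions used in this paper]
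\begin{itemize}
\item[(H1)] $\TE$ is continuous and grows at least logarithmically:
$|x-x^*|\le Ae^{\beta(\TE(x)-\UE)}$ on $\ODD$ for some $A,\beta>0$.
\item[(H2)] $\rho_0$ has a finite fourth moment, and there is $q>0$ such that
\[
\TE(x)-\UE\ge q\ \text{ whenever }|x-x^*|\ge\delta,\qquad
\rho_0\big(\{x\in\DD:\TE(x)-\UE<q\}\big)>0 .
\]
\end{itemize}
\end{tcolorbox}

\begin{thm}\label{thm:main}
Assume (H1)--(H2) and let $T>0$. There are $\alpha_0,c,C>0$ such that, for all
$\alpha\ge\alpha_0$, $N\ge1$, $h\in(0,h_0]$ and $K\in\mathbb N$ with $Kh\le T$,
\begin{equation}\label{main}
\EE\Big[\frac1N\sum_{i=1}^N|X_K^i-x^*|^2\Big]
\le\VV_0\,e^{-(1-\tau)\gamma Kh}+\varepsilon+Ce^{-cN}.
\end{equation}
\end{thm}

Thus the time step need not decrease with $\varepsilon$, and $c,C$ do not
deteriorate as $\alpha\to\infty$. The constants are explicit. As in \cite{BCFHW},
the threshold for $\alpha$ grows linearly with the time horizon, and the estimate
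is informative only for very large $N$.

Sections \ref{sec:arch} and \ref{sec:tech} describe the argument and the origin
of its ingredients. Sections \ref{sec:onestep} and \ref{sec:global} contain the
complete proofs of both theorems. The detailed version of Theorem
\ref{thm:source} in \cite{BCFHW} uses a time $T_*\le T_\varepsilon$ defined
through the mean-field SDE. The Appendix, on which nothing else depends, shows
that \eqref{source} holds at that time too.

\section{Architecture of the proof}\label{sec:arch}

We fix a small cube $Q\subset\DD$ on which $\TE$ is nearly minimal, and a small
fraction $p>0$. Let $\zeta$ be the first iteration at which fewer than $pN$
particles lie in $Q$.

\subsection{Step 1: contraction before time $\zeta$}
Before time $\zeta$, the particles in $Q$ outweigh those far from $x^*$, so $m_k$
is within $2\delta$ of $x^*$ (Lemma \ref{lem:laplace}). Each update then contracts
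the mean-square error towards the level $\varepsilon$ (Lemma \ref{lem:moments}).

\subsection{Step 2: the cube is unlikely to be depleted}
While $m_k$ is near $x^*$, an update preserves in expectation all but a fraction
$O(h)$ of a bump function on $Q$ (Lemma \ref{lem:bump}). Given the past, the
particles move independently. Multiplying over the particles shows that
$\PP(\zeta\le K)\le e^{-pN/4}$ (Proposition \ref{prop:mass}).

\subsection{Step 3: the exceptional event}
Fourth moments are at most $e^{O(\sqrt N)}$, merely because $m_k$ is a convex
combination of the particles (Corollary \ref{cor:fourth}). An event of
exponentially small probability therefore contributes an exponentially small
error.

\section{Main technical ideas}\label{sec:tech}

The difficulty is to keep mass near $x^*$. In \cite{FKR,BCFHW} this is done for
the mean-field law, and the conclusion must then be transferred to the algorithm.
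In \cite{BCFHW} the transfer takes two well-posedness theorems for reflected SDEs,
a quantitative mean-field limit based on the stability estimates of \cite{GHV},
and the Euler error bound of \cite{Slo}. Step 2 proves the mass bound for the
algorithm itself, so none of these is needed. Lemma \ref{lem:bump} also replaces
the three-region mollifier computation of \cite{BCFHW}, and bounded and unbounded
domains are treated together.

Two observations make this possible. First, in each coordinate the drift and the
noise are multiples of the same number, so the drift amounts to a
\emph{deterministic} shift of the Gaussian variable. This gives a one-step
inequality with no remainder term. Second, that inequality holds for every
position of the consensus point near $x^*$, so we never need to know how $m_k$
varies with the particles.

Several ingredients are borrowed. The combination of the squared distance to
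$x^*$, a quantitative Laplace principle and a mass bound through a
tensor-product test function comes from \cite{FKR,FKRaniso}. Placing the test
function inside $\DD$ to allow $x^*\in\partial\DD$ is from \cite{BCFHW}, and
discarding a rare event by means of higher moments is as in \cite{GHV}. The cosine
martingale is the classical tool for Brownian motion in an interval. The shift
inequality is the Gaussian case of Wang's Harnack inequality \cite{Wang}. Products
like the one in Proposition \ref{prop:mass} are familiar from Chernoff bounds and
from branching processes \cite{Neveu}.

\section{One-step estimates and moment bounds}\label{sec:onestep}

From now on we assume (H1)--(H2) and $h\le h_0$, and we translate so that $x^*=0$
and $\UE=0$. For $x,m\in\R^d$ and a standard Gaussian vector $\xi$, one update is
\[
x^+:=\Pi(x'+G),\qquad x':=x-\lambda h(x-m),\qquad G:=\sigma\sqrt h\,D(x-m)\xi .
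\]

\subsection{Second and fourth moments}

Let $a:=(1-\tau/2)\gamma$. Since $\gamma<2\lambda$, we have $ah\le1$ and
$\lambda h\le1$.

\begin{lem}\label{lem:moments}
For all $x\in\R^d$,
\begin{align}
\EE|x^+|^2&\le(1-ah)|x|^2+ah\,\varepsilon &&\text{if }|m|\le2\delta,\label{second}\\
\big(\EE|x^+|^4\big)^{1/2}&\le|x|^2+13\lambda h\,(|x|^2+|m|^2)
&&\text{for all }m.\label{fourth}
\end{align}
\end{lem}

\begin{proof}
The projection is $1$-Lipschitz and fixes $0$, so $|x^+|\le|x'+G|$. Moreover
$\EE|G|^2=\sigma^2h|x-m|^2$. With $\sigma_h^2:=\sigma^2+\lambda^2h$, expanding the
square gives
\[
\EE|x'+G|^2=|x|^2+h\big[-(2\lambda-\sigma_h^2)|x|^2
+2(\lambda-\sigma_h^2)\,x\cdot m+\sigma_h^2|m|^2\big].
\]
By \eqref{delta}, $2\lambda-\sigma_h^2\ge(1-\tau/4)\gamma>0$. Hence, for
$|m|\le2\delta$, the last two terms in the bracket add up to at most
\[
2\lambda|x||m|+2\lambda|m|^2
\le\tfrac{\tau\gamma}4(|x|^2+\varepsilon)+\tfrac{\tau\gamma}4\varepsilon .
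\]
As $\tau\gamma/2\le a$, this proves \eqref{second}. Next, $G$ is a centered
Gaussian vector, so its odd moments vanish and $\EE|G|^4\le3(\EE|G|^2)^2$. Thus
\[
\EE|x'+G|^4\le|x'|^4+6|x'|^2\,\EE|G|^2+\EE|G|^4\le\big(|x'|^2+3\EE|G|^2\big)^2 .
\]
Now \eqref{fourth} follows from $|x'|^2\le|x|^2+\lambda h|m|^2$, which holds by
convexity, and from $3\sigma^2|x-m|^2\le12\lambda(|x|^2+|m|^2)$.
\end{proof}

\begin{cor}\label{cor:fourth}
The numbers $w_k:=(\EE|X_k^1|^4)^{1/2}$ satisfy
$w_k\le w_0\,e^{26\lambda kh\sqrt N}$.
\end{cor}

\begin{proof}
We have $|m_k|\le\max_i|X_k^i|$, and by symmetry all particles have the same law.
So $\EE|m_k|^4\le Nw_k^2$. Applying \eqref{fourth} conditionally on the past and
then Minkowski's inequality, we get
$w_{k+1}\le\big(1+13\lambda h(1+\sqrt N)\big)w_k$.
\end{proof}

\subsection{A bump function near the minimizer}

By (H2), the open set $\{x\in\DD:\TE(x)<q\}$ contains a point $z$ of the support
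of $\rho_0$. Choose $q'\in(\TE(z),q)$, and then $\kappa>0$ so large that
\[
Q:=z+\big(-\tfrac\pi{2\kappa},\tfrac\pi{2\kappa}\big)^d\subset\DD
\qquad\text{and}\qquad \TE\le q'\ \text{ on }Q .
\]
Again by (H2), $|x|<\delta$ on $Q$. Let $f(u):=\cos u$ for $|u|<\pi/2$ and
$f(u):=0$ otherwise, and define
\[
\phi(x):=\prod_{j=1}^df\big(\kappa(x_j-z_j)\big)^2,\qquad
\vartheta:=\frac{d\lambda^2}{\sigma^2}+9\kappa^2\sigma^2\delta^2 .
\]
Then $0\le\phi\le\mathbf 1_Q$ and $\int\phi\,d\rho_0>0$.

\begin{lem}\label{lem:bump}
If $|m|\le2\delta$, then $\EE\phi(x^+)\ge e^{-\vartheta h}\phi(x)$ for all
$x\in\R^d$.
\end{lem}

\begin{proof}
We first show that, for a standard Gaussian variable $g$, $|u|<\pi/2$ and
$s,b\in\R$,
\begin{equation}\label{oned}
\EE\big[f(u+s(g-b))^2\big]\ge e^{-s^2-b^2}f(u)^2 .
\end{equation}
If $W$ is a Brownian motion, then $e^{t/2}\cos(u+W_t)$ is a bounded martingale on
$[0,s^2]$. Stopping it at its first zero gives $f(u)\le e^{s^2/2}\,\EE f(u+sg)$.
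Shifting the Gaussian density and using the Cauchy--Schwarz inequality,
\[
\EE f(u+sg)=\EE\big[f(u+s(g-b))\,e^{bg-b^2/2}\big]
\le e^{b^2/2}\,\EE\big[f(u+s(g-b))^2\big]^{1/2}.
\]
The two bounds give \eqref{oned}.

We may assume $x\in Q$, so that $|x-m|\le3\delta$. Since $\Pi$ fixes every point
of $Q$, we have $\phi(x^+)\ge\phi(x'+G)$. The coordinates of $\kappa(x'+G-z)$ are
independent and equal to $u_j+s_j(\xi_j-b)$, where
\[
u_j=\kappa(x_j-z_j),\qquad s_j=\kappa\sigma\sqrt h\,(x_j-m_j),\qquad
b=\lambda\sqrt h/\sigma .
\]
Multiply \eqref{oned} over $j$ and note that $\sum_j(s_j^2+b^2)\le\vartheta h$.
\end{proof}

\section{Global convergence to the minimizer}\label{sec:global}

\subsection{The consensus point and the mass of the cube}

The following is a form of the quantitative Laplace principle of \cite{FKR}.

\begin{lem}\label{lem:laplace}
If $\alpha\ge\beta$ and $\rho$ is a probability measure on $\ODD$ with
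$\rho(Q)>0$, then
\[
|X_\alpha(\rho)|\le\delta+\frac{Ae^{\beta q}}{\rho(Q)}\,e^{-\alpha(q-q')} .
\]
\end{lem}

\begin{proof}
The points with $|x|<\delta$ contribute at most $\delta$ to the weighted average.
At all other points $\TE(x)\ge q$, so (H1) gives
$|x|e^{-\alpha\TE(x)}\le Ae^{-(\alpha-\beta)q}$. The denominator of
$X_\alpha(\rho)$ is at least $\rho(Q)e^{-\alpha q'}$.
\end{proof}

Given $T>0$, set
\begin{equation}\label{constants}
p:=\frac12e^{-\vartheta T}\int\phi\,d\rho_0,\qquad
\alpha_0:=\max\Big\{\beta,\ \frac1{q-q'}\log\frac{Ae^{\beta q}}{p\,\delta}\Big\},
\end{equation}
and let $\alpha\ge\alpha_0$ and $Kh\le T$. Let $\FF_k$ be generated by the initial
data and the $\xi_l^i$ with $l<k$. Then $\zeta:=\inf\{k\ge0:\rho_k^N(Q)<p\}$ is a
stopping time, and Lemma \ref{lem:laplace} gives
\begin{equation}\label{close}
|m_k|\le2\delta\qquad\text{on }\{\zeta>k\}.
\end{equation}

\begin{proposition}\label{prop:mass}
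$\PP(\zeta\le K)\le e^{-pN/4}$.
\end{proposition}

\begin{proof}
For $k\le K$ define
\[
Z_k:=\prod_{i=1}^N\big(1-\theta_k\phi(X_k^i)\big),\qquad
\theta_k:=\tfrac12e^{-\vartheta(T-kh)}\le\tfrac12 .
\]
Given $\FF_k$, the positions $X_{k+1}^1,\dots,X_{k+1}^N$ are independent. So for
$k<K$, on $\{\zeta>k\}$, the bound \eqref{close} and Lemma \ref{lem:bump} yield
\[
\EE[Z_{k+1}\mid\FF_k]
=\prod_{i=1}^N\big(1-\theta_{k+1}\EE[\phi(X_{k+1}^i)\mid\FF_k]\big)\le Z_k .
\]
Hence $\EE Z_{K\wedge\zeta}\le\EE Z_0=(1-p)^N\le e^{-pN}$. On $\{\zeta\le K\}$,
fewer than $pN$ factors of $Z_\zeta$ differ from $1$, and each is at least $1/2$,
so $Z_\zeta\ge2^{-pN}$. By Markov's inequality,
$\PP(\zeta\le K)\le(2/e)^{pN}\le e^{-pN/4}$.
\end{proof}

\subsection{Error estimates for the numerical scheme}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By symmetry, the left-hand side of \eqref{main} equals $\EE|X_K^1|^2$. Let
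$v_k:=\EE[|X_k^1|^2\mathbf 1_{\{\zeta\ge k\}}]$. The event
$\{\zeta\ge k+1\}$ belongs to $\FF_k$ and is contained in $\{\zeta\ge k\}$. So
\eqref{close} and \eqref{second} give $v_{k+1}\le(1-ah)v_k+ah\,\varepsilon$, and
therefore
\[
v_K\le(1-ah)^K\VV_0+\varepsilon\le\VV_0\,e^{-(1-\tau)\gamma Kh}+\varepsilon .
\]
On the complementary event, the Cauchy--Schwarz inequality, Corollary
\ref{cor:fourth} and Proposition \ref{prop:mass} give
\begin{equation}\label{bad}
\EE\big[|X_K^1|^2\mathbf 1_{\{\zeta<K\}}\big]
\le w_0\,e^{26\lambda T\sqrt N-pN/8}\le Ce^{-cN},
\end{equation}
with $c:=p/16$ and $C:=(1+w_0)\,e^{(52\lambda T)^2/p}$. Adding the two estimates
proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:source}]
Assumption (A2) implies (H1) with $\beta=1$. Since
$\delta\ge c_5\sqrt\varepsilon/2$, assumption (A3) gives
\[
\TE(x)-\UE\ge\min\{(\eta\delta)^{1/\nu},\TE_\infty\}\ge2c_4
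\qquad\text{whenever }|x-x^*|\ge\delta .
\]
Together with (A4), this is (H2) with $q=2c_4$. Apply Theorem \ref{thm:main} with
$T=T_*$. For $h\le h_0$, Jensen's inequality bounds the left-hand side of
\eqref{source} by $2\varepsilon+C/(cN)$, so we can take $C_{\mathrm{MFA}}=C/c$.

Only finitely many steps $h=T_*/K$ lie in $(h_0,1)$. For each of them
$h\log(1/h)>0$, and the left-hand side of \eqref{source} is finite, because one
update multiplies $\max_i|X_k^i|$ by at most
$1+2\lambda+2\sigma\max_i|\xi_k^i|$. These steps are covered by taking
$C_{\mathrm{NA}}$ large enough.
\end{proof}

By \eqref{constants}, $1/p\le(\delta/A)e^{\alpha q}$, and in the last proof
$q\le\TE_\infty$ and $\delta^2\le\VV_0\le w_0$. So, as in \cite{BCFHW}, the
constant $C_{\mathrm{MFA}}$ can be bounded in terms of the parameters of the
algorithm, $T_*$, $\TE$ and a moment of $\rho_0$.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
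\subsection*{The estimate at the mean-field hitting time}

In the detailed statement in \cite{BCFHW}, $T_*\in(0,T_\varepsilon]$ is a time at
which $\EE|\OX_{T_*}-x^*|^2=\varepsilon$. Here $\OX$ is a continuous
$\ODD$-valued solution of
\[
d\OX_t=D(\OX_t-\om_t)\,dY_t-dL_t,\qquad
\om_t=X_\alpha(\operatorname{Law}\OX_t),\qquad \OX_0\sim\rho_0 ,
\]
where $Y_t:=\sigma B_t-\lambda t(1,\dots,1)$ for a $d$-dimensional Brownian motion
$B$. The reflection term $L$ is continuous with finite variation $|L|$, moves only
when $\OX_t\in\partial\DD$, and points along an outer normal. By convexity,
$(\OX_t-y)\cdot dL_t\ge0$ for all $y\in\ODD$. This definition of $T_*$ presupposes
a solution, and we use no result about it from \cite{BCFHW}.

\begin{propA}
Assume (H1)--(H2), let $T>0$, and let $\alpha$ be sufficiently large. Suppose that
$\OX$ is a solution on $[0,T]$ and that $\EE|\OX_{T_*}-x^*|^2\le\varepsilon$ for
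some $T_*\in(0,T]$. Then there is $h_1\in(0,h_0]$, independent of $N$, such that
$\EE|X_K^1-x^*|^2\le3\varepsilon+Ce^{-cN}$ whenever $h=T_*/K\le h_1$.
\end{propA}

Taking $T=T_\varepsilon$, and absorbing the finitely many steps in $(h_1,1)$ into
$C_{\mathrm{NA}}$ as before, we obtain \eqref{source} for this $T_*$.

\begin{proof}
We keep the notation of Sections \ref{sec:onestep} and \ref{sec:global}. Take
$\alpha\ge\alpha_0$ so large that Lemma \ref{lem:laplace} gives
$|X_\alpha(\rho)|\le\frac54\delta$ whenever $\rho(Q)\ge p^2$.

\textbf{Bounds for the mean-field process.} The function $F:=f^4$ is $C^2$, and on
$(-\pi/2,\pi/2)$ we have, for every $s\in\R$,
\[
\tfrac12\sigma^2s^2F''-\lambda sF'
=6\sigma^2(sff')^2-4\lambda f^2(sff')-2\sigma^2s^2F
\ge-2\big(\lambda^2/\sigma^2+\sigma^2s^2\big)F .
\]
Apply It\^o's formula to $\phi^2$, whose gradient vanishes on $\partial\DD$, and
use this inequality with $s=\kappa(\OX_t-\om_t)_j$. As long as $|\om_t|\le2\delta$,
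we get $\frac d{dt}\EE\phi^2(\OX_t)\ge-2\vartheta\,\EE\phi^2(\OX_t)$. Hence
$\PP(\OX_t\in Q)\ge p^2$, and so $|\om_t|\le\frac54\delta$. The last bound holds at
$t=0$, and $\om$ is continuous because $e^{-\alpha\TE(x)}$ and
$xe^{-\alpha\TE(x)}$ are bounded and continuous. Therefore
$|\om_t|\le\frac54\delta$ on all of $[0,T]$.

Since $\OX\cdot dL\ge0$, It\^o's formula and Gronwall's lemma now give
$\sup_{t\le T}\EE|\OX_t|^4<\infty$. The ball of radius $\frac\pi{2\kappa}$ about
$z$ lies in $\ODD$, so $(\OX-z)\cdot dL\ge\frac\pi{2\kappa}\,d|L|$. It\^o's
formula for $|\OX-z|^2$ then shows that $\EE|L|_T^2<\infty$.

\textbf{Comparison with the scheme.} Start the first particle at $\OX_0$ and drive
it by the increments of $B$, with the data of the other particles independent of
$(\OX,B)$. Let $\widetilde X_k$ follow the recursion of the first particle, with
$m_k$ replaced by $\widetilde m_k:=m_k\mathbf 1_{\{\zeta>k\}}$. Then
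$|\widetilde m_k|\le\frac54\delta$, and $\widetilde X_K=X_K^1$ on
$\{\zeta\ge K\}$. For $kh\le t<(k+1)h$ put
\[
R_t:=D(\widetilde X_k-\widetilde m_k)(Y_t-Y_{kh}),\qquad
U_t:=\widetilde X_k+R_t-\OX_t,\qquad
\mu_t:=R_t+\widetilde m_k-\om_t ,
\]
and let $\omega:=\sup_{t<T_*}|R_t|$. By \eqref{fourth}, $\EE|\widetilde X_k|^4$ is
bounded uniformly in $N$, $h$ and $k\le K$. So $\EE\omega^4=O(Kh^2)=O(h)$,
uniformly in $N$.

We have $U_0=0$. At grid times $|U|$ cannot jump upwards, since $\Pi$ is
$1$-Lipschitz and fixes $\OX_t$. Between grid times,
$dU=D(U-\mu)\,dY+dL$ and $U\cdot dL\le\omega\,d|L|$. The remaining drift of
$|U|^2$ is
\[
-\gamma|U|^2+2(\lambda-\sigma^2)\,U\cdot\mu+\sigma^2|\mu|^2
\le-\frac\gamma2|U|^2+\frac{2\lambda^2}\gamma|\mu|^2 ,
\]
by Young's inequality and $(\lambda-\sigma^2)^2=\lambda^2-\gamma\sigma^2$.
It\^o's formula for $e^{\gamma t/2}|U_t|^2$ yields
\[
\EE|U_{T_*}|^2\le\frac{4\lambda^2}{\gamma^2}\,
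\EE\big[(\tfrac52\delta+\omega)^2\big]+2\,\EE\big[\omega\,|L|_T\big]
\le\big(\tfrac58\big)^2\varepsilon+O(h^{1/4}),
\]
uniformly in $N$. Since $\widetilde X_K=\OX_{T_*}+U_{T_*}$ and
$(1+\frac58)^2<3$, we obtain $\EE|\widetilde X_K|^2\le3\varepsilon$ for small $h$.
Adding \eqref{bad} completes the proof.
\end{proof}

\end{document}
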